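# A Sharp √n Threshold for the Labeling Trick: Positive Rules in Source-Only and Targeted Conditional GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional graph neural networks (C-GNNs) reason over knowledge graphs (KGs) by learning logical rules, and entity labels enlarge the class of rules they can learn. It has remained unclear which rules become learnable by small networks whose predictions do not depend on the labels. We answer this for every finite set of positive existential rules with inequalities. We consider networks with unique labels, arbitrary message and update functions, commutative and associative aggregation, depth $L$ and width $B$ bits, which must be correct on all KGs with $n$ entities. For C-GNNs, whose messages read only the sender, we give a decidable test on the rule set. If it passes, constant depth and width $O(\log n)$ suffice. If it fails, $LB=\Omega(\sqrt n)$ is necessary, or $\Omega(\sqrt n/\log n)$ with randomization. The exponent $1/2$ holds for every failing rule set and is optimal for some. A strictly weaker test gives the same gap for targeted messages, which also read the receiver. This identifies exactly the rule sets that small networks can learn only with targeted messages.

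## 1 Introduction

A knowledge graph stores facts $(a,r,b)$ about entities. KG reasoning predicts the answers to a query from a head entity $u$ and the facts around it. Conditional GNNs such as NBFNet (Zhu et al. 2021) mark the head, pass messages, and score all candidates at once. Their logical expressiveness is the set of rules they can represent. Following this literature, we say that a network *learns* a rule when it represents it.

Without labels, C-GNNs learn tree-shaped rules but miss the rule

$$U(x,y):=\exists z_1z_2z_3\;\; r_1(x,z_1)\wedge r_2(z_1,z_2)\wedge r_3(z_2,y)\wedge r_4(z_1,z_3)\wedge r_5(z_3,y),$$

in which two paths must leave the same entity. Qiu et al. (2024) address this by labeling entities. Yu et al. (2025) object that rules tied to labels cover fewer cases and do not transfer to unseen entities, and they propose path-neighbor aggregation instead. Both works lead to one question: *which rules can a small labeled network learn with full coverage, for every assignment of labels?*

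Acyclicity is not the answer. The rule $U$ needs a large network, but it becomes easy when combined with two rules that count path neighbors (Section 6). Other rule sets are easy only if a message can read its receiver, which C-GNN messages cannot.

We settle the question for finite sets of positive existential rules with inequalities, in the worst case over KGs, for commutative and associative aggregation. Our contributions are:

- **A classification for C-GNNs.** A decidable condition, *source-stability*, characterizes the rule sets learnable at constant depth and logarithmic width. One architecture, the Witness GNN, learns all of them.
- **A sharp gap.** Every other rule set needs depth times width $\Omega(\sqrt n)$. The exponent does not decay with the size of the rules or the length of their cycles. An example attains it up to a logarithm.
- **The exact value of targeted messages.** A strictly weaker condition, *stability*, gives the same classification and gap when messages may read the receiver.

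The main difficulty is completeness. We show that a rule set with no hard instance on a two-dimensional grid has no hard instance at all.

## 2 Related Work

### Expressivity of Graph Neural Networks

Barceló et al. (2020) relate unlabeled GNNs to graded modal logic. Wałęga and Cuenca Grau (2026) show that those preserved under injective homomorphisms correspond to its existential-positive fragment. Random labels give universality at each fixed graph size (Abboud et al. 2021). Across sizes, Nerem et al. (2026) prove limits for Lipschitz networks and detect trees by color coding. Soeteman et al. (2026) study queries that are invariant under the choice of identifiers. They show that sums of real numbers with arbitrary updates express all strongly local queries, which is why we measure width in bits. Grohe and Rosenbluth (2024) compare source-only and targeted messages without identifiers.

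Loukas (2020) derives depth–width bounds for particular tasks from distributed computing. In the CONGEST model, $\tilde\Omega(\sqrt n)$ bounds are known for even cycles (Drucker, Kuhn, and Oshman 2014; Korhonen and Rybicki 2017), and polynomial bounds for further classes of patterns (Gonen and Oshman 2017). Shih et al. (2026) classify single patterns in streaming models. Our lower bounds use the standard reduction from set disjointness. They cover every hard rule set, but they rely on aggregation and do not imply CONGEST bounds.

Our network uses representative families (Monien 1985), which Korhonen and Rybicki (2017) apply to distributed tree detection. Our tree-like structures are variants of guarded unravellings (see Otto 2012).

### Knowledge Graph Reasoning based on GNN

Zhang et al. (2021) analyze the labeling trick for link prediction. Huang et al. (2023) and Qiu et al. (2024) characterize the rules learned by C-GNNs in terms of modal logic with counting. PN-GNN (Yu et al. 2025) additionally pools entities by their distances to the head and the candidate. Such pooling is not a message-passing step, and our lower bounds make no claim about it.

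## 3 Background

### Knowledge Graphs and Rule Sets

A KG has finitely many entities and a set of facts $(a,r,b)$ over a fixed finite set of relations. We fix the query relation and treat the head $u$ as a distinguished entity. Paths ignore the direction of facts. A KG is *connected* if all its facts lie in one component. An *embedding* is an injective map that fixes $u$ and preserves facts. It need not be defined on other isolated entities.

A *rule* is a formula $\exists\bar z\,\psi(x,y,\bar z)$, where $\psi$ is a conjunction of atoms $r(z,z')$ and inequalities $z\ne z'$. Every variable other than $x$ must occur in an atom. A *rule set* $\Phi$ is a finite disjunction of rules. It *holds at* $v$ if $\Phi(u,v)$ is true. The rules $C_3$, $I_N$, $T$ and $U$ of Yu et al. (2025) all have this form.

A *match* $(M,v)$ consists of $u$ and the image of the atoms of a rule, under an assignment that respects its inequalities and sends $(x,y)$ to $(u,v)$. Thus $\Phi$ holds exactly where a match embeds. We write $\nu$ for the largest number of variables in a rule, counting $x$ and $y$.

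### Labeled Conditional Graph Neural Networks

Entities carry distinct labels from $[n]=\{1,\dots,n\}$, and we identify each entity with its label. A *source-only* network computes

$$\mathbf h_w^{(0)}=\mathrm{INIT}(w,[w=u]),\qquad 
\mathbf h_w^{(t+1)}=\mathrm{UPD}_t\Big(\mathbf h_w^{(t)},\ \bigoplus_{r}\bigoplus_{w'\in N_r(w)}\mathrm{MSG}_{t,r}(\mathbf h_{w'}^{(t)})\Big),$$

and decides on $v$ from $\mathbf h_v^{(L)}$. Here $r$ ranges over the relations and their inverses, and $N_r(w)$ is the set of $r$-neighbors of $w$. In a *targeted* network, MSG may also read $\mathbf h^{(t)}_w$.

We add a *head link* $(w,r_0,u)$ for every $w\neq u$, with a fresh relation $r_0$. This provides a global readout. Our upper bounds do not need head links when the atoms of each rule are connected.

In each layer, $\oplus$ is the operation of a commutative monoid. This covers fixed-point sum, max, min, mean (as a sum and a count), and their combinations. The network has *width* $B$ if every state set and every monoid has at most $2^B$ elements. All functions are arbitrary and may depend on $n$.

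A network *learns* $\Phi$ if it is correct for every KG on $[n]$, every head and every candidate. Since every relabeling is an input, it loses no coverage. A *randomized* network is a distribution over networks that is correct on each input with probability at least $2/3$. This includes random initialization. Asymptotic constants depend on $\Phi$.

## 4 Logical Expressive Power of Labeled Conditional GNN

We test a rule set by spreading the parts of a match over a grid, so that no cell receives two parts.

**Definition 1 (Split and Opening).** A *split* of a KG $M$ partitions its entities into *fixed*, *row*, *column* and *private* entities, with $u$ fixed. It also partitions the facts into *sides* $A_1,\dots,A_\tau$, so that all facts at a private entity lie in one side.

For a cell $(i,j)\in[N]^2$, let $a^{ij}$ be $a$, $(a,i)$, $(a,j)$ or $(a,i,j)$, according to the four classes. For $X=(X_1,\dots,X_\tau)$ with $X_s\subseteq[N]^2$, let $M[X]$ have the facts

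$$(a^{ij},r,b^{ij})\qquad\text{for }(a,r,b)\in A_s,\ (i,j)\in X_s .$$

We call $M[X]$ an *opening* if the $X_s$ are pairwise disjoint. The opening is *acyclic* if its cells, viewed as edges between rows and columns, form a forest.

Source-only messages have a further weakness: a complete bipartite graph of facts carries only one aggregate in each direction, just as a single intermediate entity would. To capture this, let the *subdivision* $M^\circ$ replace each fact $f=(a,r,b)$ by two *halves* $(a,r',\eta_f)$ and $(\eta_f,r'',b)$, where the *hub* $\eta_f$ is new. Conversely, the *contraction* $O^\flat$ of a KG $O$ has the fact $(a,r,b)$ whenever $O$ contains $(a,r',\eta)$ and $(\eta,r'',b)$ for some $\eta$.

**Definition 2 (Stability).** A rule set $\Phi$ is

- *stable* if, for every match $(M,v)$ and every split of $M$, it holds at a copy of $v$ in some opening;
- *source-stable* if, for every match $(M,v)$ and every split of $M^\circ$, it holds at a copy of $v$ in the contraction of some opening.

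Source-stability implies stability, by making all hubs private.

For example, take the injective match of $U$. Make $z_1$ a row entity, $v$ a column entity, and $z_2,z_3$ private. Use the sides $\{r_1,r_2,r_3\}$ and $\{r_4,r_5\}$. In an opening, no row is joined to a column by both paths. So $U$ is not stable.

**Theorem 3.** *If $\Phi$ is not source-stable, every source-only network that learns $\Phi$ has $LB=\Omega(\sqrt n)$. If $\Phi$ is not stable, the same holds for targeted networks. For randomized networks, both bounds hold with $\Omega(\sqrt n/\log n)$.*

The proof is in Appendix A.1.

## 5 Witness GNN

### Method

In the Witness GNN (W-GNN), each entity stores a bounded piece of the KG, assembled from a representative sample of its neighbors' pieces.

The state of $w$ at layer $t$ is a *record* $x_w^t$, a tuple of fixed length $p_t$. Its entries are labels, blanks, and a reserved symbol that replaces the label of $u$. An *isomorphism* of records is a bijection between their labels that turns one record into the other, position by position, and leaves the two special symbols unchanged.

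A record $x$ *avoids* a set $Z$ of (position, label) pairs if no $(i,x_i)$ lies in $Z$. Let $\mathcal X$ be a set of records of length $p$. For each isomorphism class and each $Z$ with $|Z|\le p2^pq$, select the lexicographically least member of $\mathcal X$ in that class that avoids $Z$, if there is one. Let $\mathrm{Sel}_q(\mathcal X)$ be the set of selected records. Its size is bounded in terms of $p$ and $q$, and it is a monoid aggregate (Lemma A.4).

**Algorithm 1: W-GNN with parameters $q$ and $L$**

1. Set $x_w^0=(w)$.
2. For $t=0,\dots,L-1$, put $q_t=\max(q,p_t)$ and compute $\mathcal X_{w,r}^t=\mathrm{Sel}_{q_t}\{x_{w'}^t:w'\in N_r(w)\}$ for every $r$. Form $x_w^{t+1}$ by appending these lists, padded with blanks, to $x_w^t$.
3. Accept $v$ if $\Phi$ holds at $v$ in the KG $K_v^L$ described by $x_v^L$.

Here $K_w^0$ has the entities $u,w$ and no facts. To obtain $K_w^{t+1}$ from $K_w^t$, we add, for each selected $x_{w'}^t\in\mathcal X^t_{w,r}$, the KG $K_{w'}^t$ and the $r$-fact between $w'$ and $w$.

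In the *targeted W-GNN*, incoming records $x$ are first grouped by the isomorphism class of the concatenation $(x_w^t,x)$, and Sel is applied to each group.

For fixed $q$ and $L$, both networks have width $O(\log n)$. They only copy and compare labels, so the same network applies to every size and to unseen entities.

### Logical Expressive Power of W-GNN

W-GNN never accepts wrongly, because $K_v^L$ is part of the input. It can miss a given match, so we must show that it then finds another. The first step is the source of the universal exponent. Hardness on sparse grids would give only a weak bound, but it always implies hardness on a full grid.

**Lemma 4.** *If $\Phi$ is stable, then for every match $(M,v)$ and every split of $M$, it holds at a copy of $v$ in some acyclic opening.*

Next we describe what the network finds in place of a match.

**Definition 5 (Core System).** Let $H$ be a connected KG. A *core system* assigns a set of entities $k(w)\supseteq\{u,w\}$ to each non-isolated entity $w$, and a set $c(f)$ with $u\in c(f)\subseteq k(w)\cap k(w')$ to each fact $f=(w,r,w')$. Whenever $u\neq a\in k(w)$, there must be a path from $w$ to $a$ whose facts $f$ all have $a\in c(f)$. The system is *full* if always $c(f)=k(w)\cap k(w')$.

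A *$c$-tree* is a finite tree with nodes marked by entities and directed edges marked by facts. An edge marked $f=(w,r,w')$ leads from a node marked $w$ to a node marked $w'$. Its KG has a copy of $k(w)$ at each node marked $w$. Along each edge, we identify the two copies of $c(f)$ and add an $r$-fact from the first node's copy of $w$ to the second node's copy of $w'$.

**Lemma 6.** *Let $\Phi$ hold at $v$ in a connected KG $H$ with a core system. Suppose that $\Phi$ is source-stable, or that $\Phi$ is stable and the system is full. Then some $c$-tree has a root marked $v$ such that $\Phi$ holds at the root's copy of $v$.*

**Lemma 7.** *Let $H$ be a connected sub-KG of the input, possibly using head links, with at most $\nu$ entities and $m$ facts. Let $L\ge(\nu(\nu+m)+1)(2q+1)$. Then $H$ has a core system with the following property. For every $c$-tree with at most $q/\nu$ nodes and a root marked $v$, its KG embeds in $K_v^L$, with the root's copy of $v$ sent to $v$. For the targeted W-GNN, the system can be chosen full.*

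These lemmas are proved in Appendices A.2 and A.3. They give the main result.

**Theorem 8.** *Let $\Phi$ be a rule set, and consider the networks of Section 3.*

1. *If $\Phi$ is source-stable, a source-only network of constant depth and width $O(\log n)$ learns it. Otherwise every source-only network that learns it has $LB=\Omega(\sqrt n)$.*
2. *If $\Phi$ is stable, a targeted network of constant depth and width $O(\log n)$ learns it. Otherwise every targeted network that learns it has $LB=\Omega(\sqrt n)$.*
3. *Both conditions are decidable, and lie in $\Pi_2^p$.*

*The lower bounds become $\Omega(\sqrt n/\log n)$ for randomized networks. The upper bounds hold for coordinatewise max aggregation at width $O(\log^2 n)$.*

*Proof.* The lower bounds are Theorem 3.

For the upper bounds, add head links to each match that is not connected. Up to isomorphism there are finitely many such KGs, each with finitely many core systems. Choose a tree from Lemma 6 for each system to which it applies, and choose $q$ so that all these trees have at most $q/\nu$ nodes. Choose $L$ as in Lemma 7. If the input contains a match at $v$, that lemma embeds one of the trees in $K_v^L$, and W-GNN accepts. The version with max aggregation follows from Lemma A.4.

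For part 3, a rule with $m$ atoms uses at most $2m$ cells of an opening. So we quantify universally over a match and a split, and existentially over an opening of that size and an assignment. ∎

In particular, any rule set learned with $LB=o(\sqrt n)$ is learned at constant depth and logarithmic width. We also obtain one bound for all cyclic patterns.

**Corollary 9.** *Suppose that $\Phi$ has a match, and that every match contains a cycle, other than a loop, that avoids the head. Then learning $\Phi$ requires $LB=\Omega(\sqrt n)$, even with targeted messages.*

*Proof.* Suppose $\Phi$ is stable. Apply Lemma 6 to a match with head links and the full system $k(w)=\{u,w\}$. After deleting $u$ and all loops, the KG of a $c$-tree is a forest, so it contains no match. This contradiction and Theorem 3 give the bound. ∎

## 6 Examples

Table 1 shows that all three classes allowed by Theorem 8 occur.

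| Rule set | Source-only | Targeted |
|---|---|---|
| $U$ | $\Omega(\sqrt n)$ | $\Omega(\sqrt n)$ |
| $U_d^+$ | $O(\log n)$ | $O(\log n)$ |
| $\Phi_{\rm same}$ | $\Omega(\sqrt n)$ | $O(\log n)$ |
| $\Phi_{\rm twin}$ | $\tilde\Theta(\sqrt n)$ | $\tilde\Theta(\sqrt n)$ |

*Table 1: Depth times width needed with labels.*

**Labels can help without losing coverage.** For $d\ge2$, let $U_d^+$ say that $U$ holds, or that at least $d$ distinct $r_1$-successors of the head reach $y$ by $r_2r_3$, or that at least $d$ do so by $r_4r_5$. A source-only network learns it by forwarding the $d$ least labels along each path.

No unlabeled C-GNN learns it. Take two copies of the injective match of $U$ that share only the head. Exchanging the endpoints of the two $r_5$-facts preserves all unlabeled states and makes $U_d^+$ false.

**Targeted messages can be necessary.** Read $r$ as "teammate" and $s$ as "nationality". Let $\Phi_{\rm same}$ say that $\exists z,z'\; r(z,y)\wedge s(z,z')\wedge s(y,z')$, or that $y$ or one of its $r$-predecessors has two $s$-successors. A targeted network stores up to two $s$-successors per entity and compares them across each $r$-fact.

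This rule set is not source-stable. In the subdivided injective match of its first rule, make the hub of $r(z,y)$ a row entity and $z'$ a column entity. Make $z$, $y$ and the other hubs private, with one side around $z$ and one around $y$. In a contracted opening, teammates lie in different cells of one row, so their nationalities differ. No entity has two nationalities.

**The exponent is optimal.** Let $\Phi_{\rm twin}$ say that $y$ has two distinct $r$-predecessors with a common $s$-successor, or an $r$-predecessor with two $r$-successors or two $s$-successors.

**Proposition 10.** *$\Phi_{\rm twin}$ is not stable. A source-only network of depth four and width $O(\sqrt n\log n)$ learns it.*

*Proof.* In the injective match of the first rule, make $y$ a row entity and the common successor a column entity. Make the two predecessors private, each with its own side. No rule holds in an opening.

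Now let $d=\lceil\sqrt n\rceil$. In layer 1, each entity $b$ learns up to two successors under each relation. The next layer then decides the last two alternatives. If $b$ has exactly one $r$-successor $a$ and one $s$-successor $z$, it forms the triple $(b,a,z)$. It remains to tell $a$ whether two triples share the same pair $(a,z)$.

In layer 2, each $z$ collects the $d+1$ least triples with last entry $z$. Call $z$ *heavy* if it receives that many. At most $d$ entities are heavy. In layer 3, $z$ returns its list. Then $b$ knows whether $z$ is heavy and, if it is not, whether another triple has the same $(a,z)$.

In layer 4, $a$ receives the disjunction of these answers and the $d+1$ least of its triples with heavy $z$. Either it sees all such triples, or two of those it sees share $z$. ∎

## 7 Conclusion

For finite sets of positive existential rules with inequalities, and monoid aggregation, we determined which rules small labeled networks can learn with full coverage. One finite test answers this for C-GNNs and another for targeted messages. No rule set has an optimal cost strictly between the orders $\log n$ and $\sqrt n$.

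The results concern worst-case representation and say nothing about training. The constants in W-GNN grow very quickly with the rule set. Reducing them, and extending the $\sqrt n$ gap to rules with negated atoms, are left for future work.

## Appendix

## A. Proof

### A.1 The Limits of Labeled C-GNN

We use one external result.

**Set disjointness** (Bar-Yossef et al. 2004). *Fix $\tau\ge2$. Each of $\tau$ players holds a subset of a universe of size $m$. The sets are either pairwise disjoint, or share one element and are otherwise pairwise disjoint. Deciding which, with bounded error and a shared blackboard, takes $\Omega(m)$ bits.*

**Proof of Theorem 3.** We build KGs with $O(N^2)$ entities from disjointness instances on $[N]^2$, so that $\Phi$ holds at some copy of $v$ exactly when the sets intersect. The players simulate each layer with $O(NB)$ bits. Labels are fixed in advance, and we pad with isolated entities so that $N=\Theta(\sqrt n)$. This gives $LB=\Omega(\sqrt n)$. For a randomized network, the players take a majority over $O(\log n)$ runs at each candidate.

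*Targeted networks.* Take a split of a match $M$ that violates stability, and use $M[X]$. If the sets share a cell, this KG contains $M$. If they are disjoint, $\Phi$ fails at all copies of $v$.

Player $s$ holds $X_s$ and the states of the private entities of side $s$. All other states are public. Each fact is known to one player, who knows the states at both ends. A head link at a private entity belongs to that entity's player. For each of the $O(N)$ fixed, row and column entities, each player posts the aggregate of the messages on that player's facts. This simulates a layer.

*Source-only networks.* Take a split of $M^\circ$ that violates source-stability, and put $G(X)=(M^\circ[X])^\flat$. A fact of $G(X)$ may arise through several hubs, which would spoil the simulation of a sum. We first remove this ambiguity.

Call a fact of $M$ *loose* if its hub is a row entity and each of its ends is a fixed or column entity, or if the same holds with rows and columns exchanged. Let $G'(X)$ be defined like $G(X)$, after making the hubs of all loose facts fixed. A copy of a loose fact is *diagonal* if neither end is fixed and both have the same index. It then lies on that *line*, meaning that row or column. For a set $J$ of lines, obtain $G'(X,J)$ from $G'(X)$ by deleting the diagonal facts on lines outside $J$.

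For disjoint $X$, the KG $G'(X,\emptyset)$ is contained in $G(X')$ for some disjoint $X'$. To see this, consider a non-diagonal copy of a loose fact whose hub was a row entity. Its ends have distinct columns $j,j'$, where a fixed end is given a fresh column. Take a fresh row $i$, and give the cells $(i,j)$ and $(i,j')$ to the sides of the two halves. Column hubs are symmetric. Hence $\Phi$ fails at all copies of $v$ in $G'(X,\emptyset)$.

*Case 1: for all disjoint $X$, $\Phi$ fails at all copies of $v$ in $G'(X)$.* The players use $G'(X)$, which contains $M$ if their sets share a cell. Facts with private hubs are simulated as above.

For any other fact, two ends have at most one common copy of the hub, since the hub is fixed or its index is determined by an end. For each of the $O(N)$ hub copies and each direction, the owner of the sending half posts the aggregate of the messages entering that copy. The owner of the receiving half combines these values for each receiver, and posts the result if the receiver is not private. Messages do not depend on the receiver, and each is counted once, so the simulation is exact.

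*Case 2: otherwise.* Choose disjoint $X$ and a set $J$ such that $\Phi$ holds at a copy of $v$ in $G'(X,J)$, with $|J|$ as small as possible over all such pairs. Then $J\neq\emptyset$, and by symmetry it contains a column $j_0$. Let $W$ be the set of column and private entities with column index $j_0$. Let $F$ be the set of diagonal facts on $j_0$. Put $G_0=G'(X,J\setminus\{j_0\})$, a KG of constant size.

Two players hold $Y_1,Y_2\subseteq[N]^2$. In $G_0$, replace $W$ by one copy for each cell of $Y_1$, copying all facts that meet $W$. Write $a_{ij}$ for the copy of $a\in W$ at the cell $(i,j)$. For $(a,r,b)\in F$, add

$$(a_{ij},r,b_{i'j'})\quad\text{whenever }(i,j),(i',j')\in Y_1\text{ and }(i,j')\in Y_2 .$$

If $Y_1\cap Y_2\ne\emptyset$, the result contains $G'(X,J)$.

If the sets are disjoint, every added fact joins different copies of $W$. Obtain $X^*$ from $X$ by adding a duplicate of column $j_0$ for each cell of $Y_1$. Our KG then embeds in $G'(X^*,J\setminus\{j_0\})$, because the added facts are non-diagonal and their hubs are fixed. By minimality of $|J|$, $\Phi$ fails at all copies of $v$.

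Player 1 keeps all states. For each fact in $F$, player 1 sends the aggregate of the messages of the $a_{ij}$ in each row $i$. For each column $j'$, player 2 returns the aggregate of these values over all $i$ with $(i,j')\in Y_2$. The reverse direction is symmetric. This costs $O(NB)$ bits per layer. ∎

### A.2 The Structure of Stable Rule Sets

The *gap* of a split is the distance from the row entities to the column entities after deleting the fixed entities. Call $\Phi$ *$\ell$-stable* if, for every match $(M,v)$ and every split of gap at least $\ell$, it holds at a copy of $v$ in some acyclic opening. Lemma 4 says that stable rule sets are $1$-stable.

**Layouts.** Fix a KG $H$ and call its entities *names*. Fix a set $C\ni u$ of *constant* names. A *layout* $\mathcal T$ is a finite forest in which each node has a *bag*, a sub-KG of $H$, and each edge has a *separator*, a set of names common to its two bags.

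To form $[\mathcal T]_C$, take disjoint copies of the bags. Across each edge, identify the two occurrences of every name in its separator. Also identify all occurrences of each constant. Every non-constant entity then occupies a subtree. Let $S(g)$ be the set of non-constant entities whose subtree contains the edge $g$. For a fixed name $v$, call $\mathcal T$ *good* if $\Phi$ holds in $[\mathcal T]_C$ at an entity named $v$.

Suppose the non-constant names are divided into *kinds* 1 and 2. Write $S^\kappa(g)$ for the entities of kind $\kappa$ in $S(g)$. To *restrict* an edge to kind $\kappa$ is to delete the names of the other kind from its separator.

An *unfolding* of $\mathcal T$ along an edge set $E$ is a layout with a bag-preserving graph homomorphism $\pi$ to $\mathcal T$ such that:

- each edge over $E$ has the separator of its image, restricted to one kind;
- every other edge has the separator of its image, and two such edges with a common node have different images.

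The map $\pi$ also acts on entities. If $E$ and $E'$ are disjoint, an unfolding along $E$ followed by one along $\pi^{-1}(E')$ is an unfolding along $E\cup E'$.

**Lemma A.1.** *Let $\Phi$ be $\ell$-stable and $\mathcal T$ good. Suppose that any two names of different kinds in the separator of an edge of $E$ have distance at least $\ell$ in $H-C$. Then some unfolding along $E$ is good.*

*Proof.* Unfolding one edge multiplies the others, so induction on $|E|$ fails. We use instead that the copies move apart.

Let $P(e,f)$ be the path with first edge $e$ and last edge $f$. A set of entities *covers* a path if it meets $S(g)$ for every edge $g$ on it. Call $E$ *$j$-separated* if, for all distinct $e,f\in E$ in one tree, there is a kind $\kappa$ such that every cover of $P(e,f)$ disjoint from $S^\kappa(e)$ has at least $j$ members. Every $E$ is $1$-separated. We prove the lemma for $j$-separated sets by downward induction from $j=\nu+1$.

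**Inductive step.** Let $E$ be $j$-separated, let $e\in E$, and take an unfolding along $F\subseteq E\setminus\{e\}$. We claim that $\pi^{-1}(e)$ is $(j+1)$-separated. Given this, we treat the edges of $E$ in turn, each time applying the induction hypothesis to all copies of the next edge.

Let $e'\neq e''$ lie over $e$ in one tree. The path $P(e',e'')$ contains an edge over $F$. Otherwise its image would be a non-backtracking walk in a forest that repeats $e$. Let $f'$ be the first such edge and $f=\pi(f')$. Then $P(e',f')$ maps bijectively onto $P(e,f)$, and all its separators except the last are unchanged. Consequently:

(†) If $b\in S(g')$ for some $g'$ on $P(e',f')$, and $\pi(b)\in S(e)$, then $b\in S(e')$.

If $j=1$, let $\kappa$ be the kind to which $f'$ is restricted. A single entity covering $P(e',e'')$ lies in $S^\kappa(e')$, which proves the claim.

If $j\ge2$, take the kind $\kappa$ given for $(e,f)$. An entity of $S(e)\cap S(f)$ covers $P(e,f)$, so $S(e)\cap S(f)\subseteq S^\kappa(e)$. Let $W$ cover $P(e',e'')$ and be disjoint from $S^\kappa(e')$. Let $W_0$ consist of its members that lie in $S(g')$ for some $g'$ on $P(e',f')$. Then $\pi(W_0)$ covers $P(e,f)$, and by (†) it is disjoint from $S^\kappa(e)$. So $|W_0|\ge j$.

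Take $b\in W\cap S(e'')$. If $b\in W_0$, then (†) gives $b\in S(e')$, hence $b\in S(f')$, hence $\pi(b)\in S^\kappa(e)$. This is a contradiction. So $|W|\ge j+1$.

**Base case.** Let $E$ be $(\nu+1)$-separated. Fix a match $M$ that witnesses goodness, and assign each of its facts to a node that supplies it. Let $M(g)$ and $M^\kappa(g)$ be the entities of $M$ in $S(g)$ and $S^\kappa(g)$.

If $M(e)$ has at most one kind, restricting $e$ suitably preserves $M$ and all the sets $M(g)$. Do this, and drop such edges from $E$. We may assume that $E$ is still nonempty.

Call $g$ a *border for* $e\in E$ if $M(g)\subseteq M^1(e)$ or $M(g)\subseteq M^2(e)$. Since $M$ has at most $\nu$ entities, separation implies that every path $P(e,f)$ with $e\ne f\in E$ contains a border for $e$. Let the *region* $R_e$ be the component containing $e$ after deleting all borders for $e$. The edge $e$ divides it into two *wings*.

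Distinct regions share no node. Otherwise every edge of $P(e,f)$ would lie in $R_e$ or $R_f$. The path would then contain a border $g'$ for $f$ inside $R_e$, followed by a border $g$ for $e$. Since $M(g')\subseteq M(f)$ and entities occupy subtrees, $M(g')\subseteq M(g)$. So $g'$ would be a border for $e$, a contradiction.

A non-constant entity of $M$ is *inner* if it occurs in some $R_e$ but is not in $M(e)$. It crosses neither $e$ nor a border for $e$, so it lives within one wing. The other non-constant entities of $M$ are *outer*. These include all members of the sets $M(e)$.

A *branch* of $e$ is a component of the forest with $R_e$ removed. If it is attached by the border $g$, give it a kind $\kappa$ with $M(g)\subseteq M^\kappa(e)$. Give unattached branches kind 1. Each outer entity $a$ receives an *address* $\sigma(a)\in\{1,2\}^E$. Its coordinate $\sigma_e(a)$ is the kind of $a$ if $a\in M(e)$, and otherwise the kind of the branch that contains $a$.

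Whenever an outer entity occurs in a branch of $e$, its coordinate $\sigma_e$ equals the kind of that branch. This has two consequences:

- Outer entities at a common node outside all regions have the same address.
- All of $M^1(e)$ has one address and all of $M^2(e)$ has another. These differ exactly at $e$, because $R_e$ lies within one branch of every other $f\in E$.

Now split $M$. Constants are fixed and inner entities are private. An outer entity is a row entity if its address has an even number of 2s, and a column entity otherwise. The facts assigned to each wing form a side, and the remaining facts form one more side.

A shortest constant-free path from a row entity to a column entity has only inner entities in its interior. So it lies in one wing and joins $M^1(e)$ to $M^2(e)$. Its names form a walk in $H-C$. Hence the gap is at least $\ell$, and some acyclic opening $M[X]$ satisfies $\Phi$ at a copy of the target.

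We embed $M[X]$ in an unfolding. For each line $\lambda$ and each address $\sigma$ of the corresponding parity, take a copy $\mathcal T_{\lambda,\sigma}$ of $\mathcal T$ in which every $e\in E$ is restricted to kind $\sigma_e$. For each cell $(i,j)$ whose side is a wing of $R_e$, take a copy of that wing. Join it by two edges over $e$ to $\mathcal T_{i,\sigma}$ and $\mathcal T_{j,\sigma'}$, where $\sigma$ and $\sigma'$ are the even and odd addresses on $M(e)$. Restrict these two edges to the kinds $\sigma_e$ and $\sigma'_e$.

The result is a forest because the opening is acyclic. It is an unfolding because every edge not over $E$ lies inside one copy.

Send the copy of an outer entity $a$ on the line $\lambda$ to $a$ in $\mathcal T_{\lambda,\sigma(a)}$, where its subtree is uncut. Send copies of inner entities to their wing copies, and fix the constants. This preserves facts. It is injective for three reasons. Different entities of $M$ have different images under $\pi$. Inner entities do not leave their wing copy. Finally, a path between two of the $\mathcal T_{\lambda,\sigma}$ uses edges restricted to both kinds, so no non-constant entity spans it. ∎

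**Charts.** A *chart* of $H$ is a connected bipartite graph $D$ of *sites* and *links*, with at least one edge, and a bag containing $u$ at each node. We require that:

- a site's bag has no facts and is contained in the bag of each adjacent link;
- every fact of $H$ lies in some link;
- for each name $a$, the set $D_a$ of nodes whose bag contains $a$ is nonempty and connected.

A *partial assembly* is a layout with a bag-preserving homomorphism to $D$, in which the separator of each edge is the bag of its site. It is an *assembly* if it is a tree and every node over a link has exactly one neighbor over each adjacent site.

**Lemma A.2.** *Let $\Phi$ be $\ell$-stable and hold at $v$ in $H$. Let $D$ be a chart, and let $C_*$ be the set of names in all bags. Suppose that any two names $a,b\notin C_*$ that occur in sites and have $D_a\ne D_b$ are at distance at least $\ell$ in $H-C_*$. Then some assembly is good, with $u$ as its only constant.*

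For $\ell=1$ the distance condition always holds.

*Proof.* Group the names outside $C_*$ that occur in sites by their set $D_a$. Order the groups $P_1,\dots,P_m$ by nondecreasing $|D_a|$, and put $C_i=C_*\cup P_{i+1}\cup\dots\cup P_m$. We find a partial assembly that is good for the constants $C_i$, by induction on $i$.

For $i=0$, take every bag once and no edges. This gives $H$, since a name in no site lies in only one link.

We may always join the components of a partial assembly by paths that follow walks through all of $D$. Only names in $C_*$ pass along such a path, so goodness is preserved.

Now let a connected partial assembly be good for $C_{i-1}$. Add $P_i$ to all its bags and separators. The resulting layout is good for $C_i$. Let $P_i$ be kind 1, and let the other non-constant names be kind 2. Apply Lemma A.1 to the edges whose original separator did not contain $P_i$.

In the unfolding, call the edges restricted to kind 1 *special*. All other edges have their original separators. For each component formed by special edges, delete these edges and list its nodes whose original bag contains $P_i$. Join consecutive listed nodes by a new path that follows a walk inside $D_p$ through all of $D_p$, where $p\in P_i$. Then remove the added names from the bags. The result is a forest, and hence a partial assembly.

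The new paths pass $P_i$. They pass no name $a$ of kind 2, because such a name lies in an earlier group or in a single link, so $D_a\not\supseteq D_p$. Therefore two surviving occurrences are identified now exactly if they were before. All facts survive, so the partial assembly is good for $C_i$.

After step $m$, connect the components once more. The names in $C_*$ are then identified through the separators alone. Finally, merge any two neighbors of a link node that lie over the same site, and add missing neighbors as leaves. Neither operation changes the KG. ∎

**Proof of Lemma 4.** Every rule set is $\nu$-stable. Indeed, if the gap is at least $\nu$, no component of $M$ minus its fixed entities contains both a row and a column entity. Take one row with a cell for each side, and one column with a cell for each side, forming two disjoint stars. Embed the components that contain a column entity along that column, and the others along that row. This embeds $M$ in an acyclic opening.

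It remains to show that a stable and $2\ell$-stable $\Phi$ is $\ell$-stable. Take a split of a match $M$ with gap at least $\ell$. By stability, $\Phi$ holds at a copy of $v$ in an opening $H=M[X]$ on $[N]^2$. We may assume $N\ge2$.

Form a complete bipartite chart with the columns as sites and the rows as links. Site $j$ contains the fixed entities and the column entities of index $j$. Link $i$ contains all site bags, the row and private entities of row $i$, and the facts produced by the cells of row $i$. Then $C_*$ is the set of fixed entities.

A path in $H-C_*$ between column entities of different indices must visit a row entity. It therefore crosses the gap twice and has length at least $2\ell$. So Lemma A.2 gives a good assembly.

Use its link nodes as new rows and its site nodes as new columns. Put an edge over $(i,j)$ into $X'_s$ when $(i,j)\in X_s$. Up to isolated entities, the KG of the assembly is $M[X']$, which is an acyclic opening. ∎

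Let $\Phi^\circ$ arise from $\Phi$ by replacing each atom $r(z,z')$ with $\exists\eta\,(r'(z,\eta)\wedge r''(\eta,z'))$. It holds in $O$ exactly where $\Phi$ holds in $O^\flat$.

**Lemma A.3.** *If $\Phi$ is source-stable, then $\Phi^\circ$ is stable.*

*Proof.* A match $O$ of $\Phi^\circ$ gives a match $M$ of $\Phi$, and a homomorphism $M^\circ\to O$ that is the identity on the entities of $M$. Pull back any split of $O$ along this map. The induced map $M^\circ[X]\to O[X]$ is injective on copies of entities of $M$, so it embeds $(M^\circ[X])^\flat$ in $(O[X])^\flat$. Choose $X$ by source-stability. ∎

**Proof of Lemma 6.** By Lemma 4, we may apply Lemma A.2 with $\ell=1$ to any stable rule set.

*Full systems.* Use a site with bag $k(w)$ for each non-isolated entity $w$. For each fact $(w,r,w')$, use a link adjacent to its ends, containing that fact and the names $k(w)\cup k(w')$. This is a chart by the path condition of Definition 5. A good assembly becomes a $c$-tree when its link nodes are read as edges. For a loop, we duplicate the single adjacent site node as a leaf.

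*General systems.* We apply Lemma A.2 twice. First form a chart of $H^\circ$. Its sites are the non-isolated entities $w$, with bag $k(w)$, and the hubs $\eta_f$, with bag $c(f)\cup\{\eta_f\}$. Each half joining $w$ and $\eta_f$ is a link, containing that half and the names $k(w)\cup\{\eta_f\}$. By Lemma A.3, some assembly $\mathcal T$ is good for $\Phi^\circ$. After adding nodes, we may assume that every hub node has both an incoming and an outgoing link.

Let $H_1$ be the contraction of its KG, without the hubs. Then $\Phi$ holds in $H_1$ at a copy of $v$. The facts of $H_1$ correspond to triples $(d,\eta,d')$. Here $\eta$ is a hub node over some fact $f$, and $d,d'$ are entity nodes joined to it by an incoming and an outgoing link.

Form a chart of $H_1$. Its sites are the entity nodes of $\mathcal T$, each containing the entities that occur there. Each triple is a link adjacent to $d$ and $d'$, containing their two bags and its fact. The sites around a hub node are connected through these links, and an entity that crosses the hub node occurs at all of them. So the connectivity conditions hold. Moreover, the bags of $d$ and $d'$ share exactly their copy of $c(f)$.

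Since $\Phi$ is stable, this chart has a good assembly. Reading its link nodes as edges gives a $c$-tree with the same KG.

In both cases, the copy of $v$ at which $\Phi$ holds is an end of a fact. It is therefore the copy of $v$ at a node marked $v$, which we take as the root. ∎

### A.3 The Logical Expressiveness of W-GNN

A set $C$ of labels of a record $x$ is a *$q$-core of $x$ in $\mathcal X$* if the following holds. For every set $Z$ of at most $q$ labels, some isomorphism from $x$ onto a member of $\mathcal X$ fixes $C$ pointwise and sends all other labels of $x$ outside $Z$.

**Lemma A.4.** *Fix $p$ and $q$. The set $\mathrm{Sel}_q(\mathcal X)$ has bounded size. It can be aggregated by a commutative monoid on $O(\log n)$ bits, or recovered from a coordinatewise max on $O(\log^2n)$ bits. Every $x\in\mathcal X$ has a $q$-core in $\mathrm{Sel}_q(\mathcal X)$.*

*Proof.* Put $b=p2^pq$. Suppose $x$ is selected for $Z$. Start with $Z'=\emptyset$ and consider the least member of $\mathcal X$ in the class of $x$ that avoids $Z'$. If it is not $x$, it contains a pair of $Z$, which we add to $Z'$. We reach $x$ after at most $b$ steps with $p$ choices each. So each class contributes at most $(p+1)^b$ records.

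Sel preserves all the least members that define it. Hence $\mathrm{Sel}(\mathcal X\cup\mathcal Y)=\mathrm{Sel}(\mathrm{Sel}\,\mathcal X\cup\mathrm{Sel}\,\mathcal Y)$, which gives the monoid.

For max aggregation, take $O(\log n)$ sets of pairs such that, whenever $x$ avoids $Z$ and $|Z|\le b$, one of them contains all pairs of $x$ and misses $Z$. Random sets have this property by a union bound. For each set and class, one max coordinate finds the least incoming record whose pairs lie in that set. The records found include $\mathrm{Sel}_q(\mathcal X)$, so applying Sel to them recovers it.

Finally, suppose that every set $C$ of labels of $x$ fails to be a core, with witness $Z_C$. Forbid all pairs $(i,z)$ with $z\in\bigcup_CZ_C$ and $z\neq x_i$. There are at most $b$ of them and $x$ avoids them, so some selected record isomorphic to $x$ does too. Let $C$ be the set of labels that this isomorphism fixes. It sends every other label outside $Z_C$, a contradiction. ∎

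At layer $t$, "core" means $q_t$-core. A sender cannot adapt its message to the receiver, so the two directions of a fact could have unrelated cores. The next lemma links them.

**Lemma A.5.** *In the source-only W-GNN, let $w'\in N_r(w)$, and let $C'$ be a core of $x_w^{t+1}$ in $\mathcal X^{t+1}_{w',r^{-1}}$. Then $x_{w'}^t$ has a core $C\subseteq C'$ in $\mathcal X^t_{w,r}$.*

*Proof.* Let $Z$ be the set of labels of $x_{w'}^t$, so $|Z|\le q_{t+1}$. There is an isomorphism $\theta$ from $x_w^{t+1}$ to some $x_{\tilde w}^{t+1}$, with $w'\in N_r(\tilde w)$, that fixes $C'$ and sends the other labels outside $Z$.

By Lemma A.4, $x_{w'}^t$ has a core $C$ in $\mathcal X^t_{\tilde w,r}=\theta(\mathcal X^t_{w,r})$. The labels of $C$ occur both in $Z$ and in $x_{\tilde w}^{t+1}$, so $C\subseteq C'$. Thus $\theta^{-1}$ fixes $C$. Composing with $\theta^{-1}$ shows that $C$ is also a core in $\mathcal X^t_{w,r}$. ∎

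**Proof of Lemma 7.** Let $V$ be the entity set of $H$. We first find a window of layers $t_0,\dots,t_0+2q-1$ and sets $c_0(f)\subseteq V$ with the following property.

(‡) For each fact $f$ of $H$ and each direction, at one of any two consecutive layers of the window, the sender's record has a core $C$ in the receiver's list with $(C\cap V)\cup\{u\}=c_0(f)$.

In the source-only case, choose a core for $f$ at the last layer and apply Lemma A.5 repeatedly. This gives cores $C_f^0\subseteq\dots\subseteq C_f^{L-1}$ in alternating directions. Over all $f$, the sets $C_f^t\cap V$ change at most $\nu m$ times. So they are all constant on some block of $2q+1$ layers, and (‡) holds there.

In the targeted case, let $V_w^t$ be the set of entities of $V$ in $K_w^t$. These sets change at most $\nu^2$ times, so they have constant values $V_w$ on some block of $2q+1$ layers. Isomorphisms within a group fix the labels shared with the receiver's record, so we may add these labels to any core. Conversely, the labels of a core occur in the sender's record and in the receiver's next record. So (‡) holds with $c_0(f)=V_w\cap V_{w'}$.

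Let $k(w)$ consist of $u$ and all $a$ that can be reached from $w$ by a path whose facts $f$ have $a\in c_0(f)$. For $f=(w,r,w')$, put

$$c(f)=c_0(f)\cap k(w)=c_0(f)\cap k(w').$$

This is a core system, and all of $k(w)$ occurs in $K_w^{t_0+1}$. In the targeted case $k(w)\subseteq V_w$, so the system is full.

We now prove the following claim by induction on the height $j$.

*Let a $c$-tree have $s\le q/\nu$ nodes, height at most $j\le q-1$, and a root marked $w$. Let $|Z|\le q-\nu s$. Then its KG embeds in $K_w^{t_0+2j+1}$ by a map that is the identity on the root's copy of $k(w)$ and sends all other entities outside $Z$.*

For $j=0$ this is immediate. Otherwise, map the root's copy of $k(w)$ by the identity and add the subtrees of its children one at a time.

Consider a child marked $w'$, attached by the fact $f$, whose subtree has $s'$ nodes. Let $Z'$ consist of $Z$ and all images used so far. Then $|Z'|\le q-\nu s'$. By (‡), at some layer $t\in\{t_0+2j-1,\,t_0+2j\}$ there is an isomorphism $\theta$ from $x_{w'}^t$ onto a record that $w$ selects along the relation of $f$. It fixes $c(f)$ and sends $k(w')\setminus c(f)$ outside $Z'$.

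By induction, the child's KG has an embedding $\varphi$ in $K_{w'}^t$ that is the identity on $k(w')$ and otherwise avoids $\theta^{-1}(Z')$. Then $\theta\varphi$ embeds it in $K_w^{t+1}$, is the identity on $c(f)$, and otherwise avoids $Z'$. The fact between $w$ and $\theta(w')$ also lies in $K_w^{t+1}$. So $\theta\varphi$ extends the embedding built so far.

Taking $w=v$ and $Z=\emptyset$ proves the lemma. ∎
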